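# Moment estimation of extreme tails for weighted sums of chi-squared variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far into the upper tail the law of a positively weighted sum of independent chi-squared variables can be recovered when neither the weights nor their number is known. A tail probability $p\to0$ can be recovered from the first $m$ moments with uniformly vanishing relative error if and only if $\log(1/p)=o(m^2)$. A tail probability $p\le 1/n$ can be estimated in the same sense from $n$ independent observations if and only if $\log(1/p)=o\{(\log n/\log\log n)^2\}$. One estimator, based on at most $\log n$ empirical moments, covers this whole range. Both thresholds hold for central and for non-central sums. For central sums we also find the exact exponent. With $L=\log(1/p)$, the minimax relative error from $m$ moments is $\exp\{-(2+o(1))m^2/L\}$ when $\sqrt L\ll m\ll L$. The same formula holds for a sample, with $m=\log n/\log(eL/\log n)$.

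**Keywords:** moment estimator; Gaussian quadratic form; tail probability; relative error; minimax rate

**AMS Subject Classifications:** Primary: 62E17, 62G32; Secondary: 62C20, 44A60

## 1. Introduction

Mnatsakanov and Ruymgaart [1] study the recovery of a distribution on the half-line from its moments. One of their motivating examples is a weighted sum of independent chi-squared variables, whose moments are simple although its distribution is not. Their stated aim is an estimator that uses only estimated moments. The estimator they analyse is a hybrid one, which uses the whole sample.

Moment approximations to weighted chi-squared sums are a standard way of computing $p$-values. They use two [2], three [3], four [4] or any even number [5] of moments; see [6] for a review. What matters in this application is the *relative* error at very small probabilities. In genetic association studies, for example, the usual approximations can be unreliable at the significance levels required [7].

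The error bounds known to us, such as those in [3,8], are absolute, and they say nothing about probabilities smaller than the bound. Finitely many cumulants control convergence to a fixed quadratic form of finite rank [9,10], but their number depends on that form. The saddlepoint method [11] is accurate in the tail, but it requires the weights. For noisy moments, a minimax theory is available for smooth densities on a bounded interval [12].

We answer two questions, uniformly in the weights and in their number.

* *How many moments determine a tail probability $p$ with small relative error?* The threshold is $\sqrt{\log(1/p)}$.
* *How far beyond the range of a sample of size $n$ can one extrapolate?* The threshold is $\log(1/p)\asymp(\log n/\log\log n)^2$, which lies beyond every power of $1/n$. Empirical moments reach it, and no estimator based on the whole sample goes further.

For central sums we obtain the exact constant in the exponent of the minimax error in both problems. All our upper bounds hold for the density as well.

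Several ingredients are borrowed. The square-root gain provided by Chebyshev polynomials is familiar from the Lanczos method [13]. Gaussian quadrature was applied to cumulant generating functions in [14,15]. Reduction to finitely supported measures is classical [16]. Lower bounds by moment matching, with Chebyshev nodes or under Gaussian smoothing, appear for instance in [17,18]. The exact constant comes from a further argument, which uses the fact that degrees of freedom are integers.

Section 2 defines the estimators. Sections 3 and 4 treat exact and empirical moments, respectively. Section 5 compares the results with model-free recovery and with the estimator of [1].

## 2. Construction of the estimators and assumptions

Let $Z,Z_1,Z_2,\ldots$ be independent standard normal variables. Denote by $\mathcal Q$ the class of laws of the non-empty finite sums

$$X=\frac12\sum_j a_j(Z_j+\beta_j)^2,\qquad a_j>0,\quad \beta_j\in\mathbb R,$$

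and by $\mathcal Q_0$ the central subclass, in which all $\beta_j=0$. We write $S_X(x)=\mathbf P(X>x)$, and we write $f_X$, $\mu_X$ and $\kappa_j(X)$ for the density, mean and cumulants. The letters $c,C$ denote positive absolute constants, which may change from line to line. The Chebyshev polynomial of degree $k$ is $T_k$.

The cumulant generating function of $X$ is

$$K_X(z)=\mu_Xz+z^2\int\frac{\sigma_X(du)}{1-uz},\qquad\text{so that}\quad \kappa_j(X)=j!\int u^{j-2}\,d\sigma_X\quad(j\ge2). \tag{1}$$

Here

$$\sigma_X(du)=\frac u2\,d_X(u)\,du+\frac12\sum_j a_j^2\beta_j^2\,\delta_{a_j}(du),\qquad d_X(u)=\#\{j:a_j\ge u\},\quad u>0. \tag{2}$$

The function $z^2/(1-uz)$ is the cumulant generating function of a centred compound Poisson law with exponential jumps, or of a normal law if $u=0$. Hence every real mean and every non-zero finite measure with compact support in $[0,\infty)$ define a law through (1); cf. [19]. Call this larger class $\mathcal B$.

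Let $a_X$ be the largest point of the support of $\sigma_X$. Then $K_X$ is analytic off $[1/a_X,\infty)$. For $0<s<1/a_X$ put

$$I_X(s)=sK_X'(s)-K_X(s)=s^2\int\frac{\sigma_X(du)}{(1-us)^2}.$$

If $X\in\mathcal Q$, then

$$\sigma_X(du)\ge\frac u2\,du\quad\text{on }[0,a_X]. \tag{3}$$

In that case $I_X$ increases continuously from $0$ to $\infty$ on $(0,1/a_X)$.

**Exact moments.** Let $\mathcal C$ be $\mathcal Q_0$ or $\mathcal Q$. Given the first $m$ moments of $X\in\mathcal C$, we approximate $X$ by any $Y\in\mathcal C$ with the same moments.

For $X\in\mathcal Q_0$ and $m=2k+1$ there is also an explicit approximation, of the type used in [15]. The measure $\sum_ja_j^2\delta_{a_j}$ has the known moments $2\kappa_{i+2}(X)/(i+1)!$, $0\le i\le2k-1$. Let $\sum_l\pi_l\delta_{t_l}$ be its $k$-point Gauss rule, or the measure itself if it has fewer than $k$ atoms. With independent summands, put

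$$Y_m=\mu_X+\frac12\sum_l t_l(\chi^2_{d_l}-d_l),\qquad d_l=\pi_l/t_l^2. \tag{4}$$

Then $Y_m\in\mathcal B$ has the same first $m$ moments as $X$, and $a_{Y_m}\le a_X$. Its measure (2) has no atoms, and $d_{Y_m}(u)=\sum_{t_l\ge u}d_l$.

**Empirical moments.** Let $X_1,\ldots,X_n$, $n\ge3$, be independent copies of $X\in\mathcal C$. Define

$$D_n(Y)=\max_{1\le j\le\log n}\frac{\left|n^{-1}\sum_{i=1}^n(X_i-\mu_Y)^j-\mathbf E(Y-\mu_Y)^j\right|}{2^j\{\mathbf E(Y-\mu_Y)^{2j}\}^{1/2}}. \tag{5}$$

Our estimator is a law $\hat Y_n\in\mathcal C$ with $D_n(\hat Y_n)\le\inf_{\mathcal C}D_n+n^{-1/2}$. For a measurable choice, take the first such law in an enumeration of those with rational parameters. The estimator depends only on $n$ and the first $\lfloor\log n\rfloor$ empirical moments.

**Errors.** The error of an approximation $Y$ at the point $x$ is

$$\mathcal E(Y)=\max\left\{\left|\frac{S_Y(x)}{S_X(x)}-1\right|,\ \left|\frac{f_Y(x)}{f_X(x)}-1\right|\right\}.$$

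The minimax relative error at level $p$ is

$$\inf_{\hat S}\ \sup_{X\in\mathcal C}\ \sup_{x:\ p\le S_X(x)\le2p}\mathbf E\min\left\{1,\left|\frac{\hat S(x)}{S_X(x)}-1\right|\right\}. \tag{6}$$

We denote (6) by $r_m(p,\mathcal C)$ when $\hat S$ ranges over all rules based on the first $m$ exact moments. We denote it by $R_n(p,\mathcal C)$ when $\hat S$ ranges over all estimators based on the whole sample.

In statements about (6), $L=\log(1/p)$. In statements about a given $X$ and $x$, $L=\log\{1/S_X(x)\}$. Within (6) the two values differ by at most $\log2$.

*Remark 2.1* The band $[p,2p]$ rules out the trivial answer $\hat S\equiv p$. The competitors in (6) may depend on $p$. Our approximating laws depend on neither $p$ nor $x$.

*Remark 2.2* We shall invert transforms along the following contour. For $0<z_0<1/a_Y$, let $\Gamma$ consist of the segment $\{z_0+it:|t|\le z_0\}$ and the rays $\{r(1\pm i):r\ge z_0\}$, oriented upwards. For $u\ge0$,

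$$\Re\frac{z^2}{1-uz}=\frac{\Re z^2-u|z|^2\,\Re z}{|1-uz|^2}\le0\qquad\text{if }|\Im z|\ge\Re z\ge0. \tag{7}$$

So for $Y\in\mathcal B$ and $x>\mu_Y$, the vertical line in the Laplace inversion formula can be deformed into $\Gamma$. The resulting integral is analytic in $x$. Thus $Y$ has an analytic density on $(\mu_Y,\infty)$, and there

$$S_Y(x)=\frac1{2\pi i}\int_\Gamma e^{K_Y(z)-zx}\frac{dz}z,\qquad f_Y(x)=\frac1{2\pi i}\int_\Gamma e^{K_Y(z)-zx}\,dz. \tag{8}$$

## 3. Exact moments: relative error in the tail

THEOREM 3.1 (i) *Let $X,Y\in\mathcal Q$ have the same first $m$ moments, or let $X\in\mathcal Q_0$ and $Y=Y_m$. If $C\sqrt L\le m\le L$, then*

$$\mathcal E(Y)\le C\exp(-cm^2/L).$$

(ii) *If $m/L\to0$ and $m^2/L\to\infty$, then*

$$r_m(p,\mathcal Q_0)=\exp\left\{-(2+o(1))\frac{m^2}L\right\}. \tag{9}$$

*In this regime, uniformly over $X\in\mathcal Q_0$, the right side of (9) bounds $\mathcal E(Y)$ for every $Y\in\mathcal Q_0$ with the same first $m$ moments. Also, $\mathcal E(Y_m)\le\exp\{-(3/2+o(1))m^2/L\}$.*

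(iii) *Let $p\to0$. For either class $\mathcal C$, we have $r_m(p,\mathcal C)\to0$ if and only if $m^2/L\to\infty$.*

*Remark 3.1* Suppose that $\varepsilon\to0$ and $\log(1/\varepsilon)=o(L)$. By (9), the number of moments needed for relative error $\varepsilon$ over $\mathcal Q_0$ is asymptotic to

$$\sqrt{\tfrac12\log(1/p)\log(1/\varepsilon)}.$$

The explicit formula (4) needs asymptotically at most $\sqrt{4/3}$ times as many.

### 3.1. *Upper bounds*

We first show that a Chernoff bound loses at most a factor of order $L$.

LEMMA 3.1 *Let $X\in\mathcal Q$ and $L\ge C$. There is $s\in(0,1/a_X)$ such that $J=sx-K_X(s)$ satisfies*

$$I_X(s)\le L,\qquad \tfrac34L\le J\le L,\qquad \min\{S_X(x),\,f_X(x)/s\}\ge c\,e^{-J}/L. \tag{10}$$

*Proof of Lemma 3.1* Write $f_\sigma$ for the density on $(0,\infty)$ of the centred law in $\mathcal B$ with measure $\sigma$. Let $\Sigma$ be the weakly compact set of measures of mass $1/2$ on $[0,\sqrt2]$. By (7) and (8) with $z_0=1/2$, the function $f_\sigma(t)$ is jointly continuous on $\Sigma\times[1,2]$.

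The function $f_{\sigma/2}$ is analytic. It is not identically zero, because a non-degenerate centred law charges $(0,\infty)$. Its zeros are therefore isolated, and

$$f_\sigma(t)\ge\int_{t/3}^{2t/3}f_{\sigma/2}(r)f_{\sigma/2}(t-r)\,dr>0.$$

By compactness, $f_\sigma\ge c_0>0$ on $[1,2]$ for all $\sigma\in\Sigma$.

Drop the subscript $X$. For $0\le s<1/a$,

$$K(s+z)-K(s)-zK'(s)=z^2\int\frac{(1-us)^{-3}\,\sigma(du)}{1-zu/(1-us)}.$$

By (3), $K''(s)\ge a^2/\{2(1-as)^2\}$. Hence the law of $X$, tilted by $e^{sX}$ and then standardized, has its measure $\sigma_s$ in $\Sigma$.

Taking $s=0$ shows that $x>K'(0)+\sqrt{K''(0)}$ once $e^{-L}<c_0$. Since $K'(s)\to\infty$ as $s\uparrow1/a$, we can choose $s>0$ with $x=K'(s)+\sqrt{K''(s)}$. Put $V=s\sqrt{K''(s)}$. Then $J=I(s)+V$, and $J\le L$ by Chernoff's inequality. Undoing the tilt gives

$$S(x)=e^{-J}\int_1^\infty e^{-V(t-1)}f_{\sigma_s}(t)\,dt,\qquad f(x)=\frac sV\,e^{-J}f_{\sigma_s}(1).$$

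As $V\le L$, the last inequality in (10) follows. It implies $J\ge L-\log L-C\ge3L/4$. ■

The next lemma allows small errors in the moments, so that it also applies in Section 4. Put

$$h=m/L,\qquad \tau=m^2/L=mh=Lh^2.$$

LEMMA 3.2 *There is an absolute constant $B>0$ with the following property. Let $X\in\mathcal Q$ and $C\sqrt L\le m\le L$, and let $s$ be as in Lemma 3.1. Let $Y\in\mathcal B$ satisfy either $Y\in\mathcal Q$ or $a_Y\le a_X$. Suppose that*

$$s^j|\kappa_j(X)-\kappa_j(Y)|/j!\le e^{-Bm},\qquad1\le j\le m. \tag{11}$$

(i) *We have $\mathcal E(Y)\le Ce^{-c\tau}$.*

(ii) *Let $X\in\mathcal Q_0$. Put $\theta=1/2$ if $Y\in\mathcal Q_0$, and $\theta=1/4$ if $Y=Y_m$. In these two cases, uniformly as $h\to0$ and $\tau\to\infty$,*

$$\mathcal E(Y)\le\exp\{-(1+2\theta+o(1))\tau\}.$$

*Proof of* (i) The assumption on $m$ allows us to take $\tau$, $m$ and $L$ larger than any fixed constant.

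*Step 1: normalization.* Let $k=\lfloor m/2\rfloor$, and define $b\in(1/2,1)$ by $T_k(2/b-1)=2$. Then $1-b\asymp m^{-2}$. Rescale $X$, $Y$ and $x$ so that $s=1/b$. This changes neither (11) nor the relative errors. Now $\sigma_X$ is carried by $[0,b)$, and $\int(b-u)^{-2}d\sigma_X\le L$.

The absolute values of the coefficients of a polynomial of degree at most $m$ sum to at most $C^m$ times its maximum modulus on $[0,1/2]$. Take $B$ large. By (1), (11) and the Hahn–Banach theorem, there is a signed measure $\eta$ on $[0,1/2]$, of total variation at most $e^{-m}$, such that

$$\xi=\sigma_X-\sigma_Y-\eta$$

annihilates all polynomials of degree at most $m-2$.

*Step 2: the support of $\sigma_Y$.* Consider the polynomial

$$P(u)=\frac{2-T_k(2u/b-1)}{1-u}.$$

On $[0,b]$ we have $1\le(1-u)P(u)\le3$. On $[b,\infty)$ it is a difference quotient of a convex function, so $P\ge P(b)=1/(1-b)$ there. Since $\deg P^2\le m-2$,

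$$\int P^2d\sigma_Y=\int P^2d\sigma_X-\int P^2d\eta\le10L.$$

If $a_Y>b$, then $Y\in\mathcal Q$, and (3) gives

$$a_Y-b\le CL(1-b)^2\le C(1-b)/\tau\le(1-b)/2.$$

In every case, therefore, $a_Y<1$ and $(1-u)P(u)\ge1/2$ on $[0,a_Y]$. Consequently

$$\|\xi\|_*:=\int_{[0,1)}\frac{|\xi|(du)}{(1-u)^2}\le CL. \tag{12}$$

*Step 3: the Cauchy transform of $\xi$.* For $w\notin[0,1]$, let $G_\xi(w)=\int(w-u)^{-1}\xi(du)$. Put $q(u)=\{T_m(2u-1)-1\}/(u-1)$. The polynomial $\{q(w)-q(u)\}/(w-u)$ has degree $m-2$ in $u$, so $q(w)G_\xi(w)=\int q(u)(w-u)^{-1}\xi(du)$. This gives

$$|G_\xi(w)|\le\|\xi\|_*\,\frac{2|w-1|}{|T_m(2w-1)-1|}\,\sup_{0\le u\le1}\frac{1-u}{|w-u|}. \tag{13}$$

To evaluate the denominator, write $z=1/w$ and

$$v=\sqrt{1-z},\qquad\zeta=\frac{1-v}{1+v},\qquad T_m(2w-1)-1=\tfrac12\zeta^{-m}(1-\zeta^m)^2, \tag{14}$$

where $\Re v>0$.

Fix $y\in(0,2]$, and use the contour $\Gamma$ with $1/z_0=w_0=1+yh^2$. Let $\Gamma_1$ be its part with $\Re z\le3$. On $\Gamma_1$ we have

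$$yh^2/3\le|1-z|\le4,\qquad|\arg(1-z)|\le3\pi/4,$$

and hence $\log|1/\zeta|\ge c\sqrt{|1-z|}$. Also, for $u\in[0,1]$, we have $|1-uz|\ge1-u$ on the segment and $|1-uz|\ge2^{-1/2}$ on the rays. So the supremum in (13) is bounded, and

$$\Delta(z):=K_X(z)-K_Y(z)=zG_\xi(1/z)+O(e^{-m}). \tag{15}$$

Suppose that $\tau\sqrt y\ge2$, so that $m\sqrt{|1-z|}\ge1$ on $\Gamma_1$. By (12)–(14), the first term in (15) is at most $CL|1-z|\exp(-cm\sqrt{|1-z|})$ in modulus. Since $L\le m^2$, we obtain

$$|\Delta(z)|\le C\exp\left(-2c_1m\sqrt{|1-z|}\right),\qquad z\in\Gamma_1, \tag{16}$$

where $c_1\in(0,1)$ does not depend on $y$. In particular, $|\Delta|\le1$ on $\Gamma_1$ when $\tau\sqrt y$ is large.

*Step 4: inversion.* Comparing the values of $\{K_X(z)-zx\}/z$ at $z_0$ and at $1/b$ gives

$$K_X(z_0)-z_0x=-bJz_0-z_0\int\left(\frac1{b-u}-\frac1{w_0-u}\right)\sigma_X(du). \tag{17}$$

Also $x-\mu_X\ge bJ$. Use (17) on the segment and (7) on the rays. This yields $\Re\{K_X(z)-zx\}\le-bJ\,\Re z$ on all of $\Gamma$. For large $\tau$,

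$$bJz_0\ge J-1-y\tau,\qquad \min(x-\mu_X,\,x-\mu_Y)\ge J-2. \tag{18}$$

Now subtract the formulas (8) for $X$ and $Y$, and divide by the lower bound (10). By (7) and (18), the part $\Gamma\setminus\Gamma_1$ contributes at most $CLe^{-2J}\le Ce^{-L}$ to $\mathcal E(Y)$. On $\Gamma_1$ we use $|e^{K_X}-e^{K_Y}|\le2|e^{K_X}\Delta|$. By (16), the part of $\Gamma_1$ on which $|1-z|\ge\lambda h^2$ contributes at most

$$CLe^{(y-c_1\sqrt\lambda)\tau}\int_0^\infty e^{-c_1m\sqrt t}\,dt\le Ce^{(y-c_1\sqrt\lambda)\tau}. \tag{19}$$

The choice $\lambda=y/3$ covers all of $\Gamma_1$. Taking $y=c_1^2/12$ proves (i). ■

*Proof of* (ii) Take $y=1+2\theta$, and argue along an arbitrary sequence with $h\to0$ and $\tau\to\infty$. Choose a constant $R$ so large that (19), with $\lambda=R$, is $O(e^{-3\tau})$. The rest of $\Gamma_1$ lies in the segment $\{z_0+it:|t|\le Rh^2\}$, whose length is $2R\tau/L$. The term $O(e^{-m})$ in (15) and the contribution $Ce^{-L}$ are negligible, because $\tau=o(m)$. It therefore suffices to show, for any points $z$ of this segment, that

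$$e^{J+K_X(z_0)-z_0x}\,|G_\xi(1/z)|\le e^{-(y+o(1))\tau}. \tag{20}$$

We may assume $\xi\ne0$.

*Step 1: reduction to $m$ nodes.* The measure $|\xi|$ is carried by

$$E=[0,1/2]\cup\{u\in(1/2,1):d_X(u)\ne d_Y(u)\}.$$

Write $\xi=\chi|\xi|$ with $\chi=\pm1$, where $\chi=\operatorname{sign}(d_X-d_Y)$ on the second set.

Richter's theorem [20] states that the integrals of finitely many integrable functions against a finite positive measure on $E$ are reproduced by a positive measure on a finite subset of $E$. Apply it to $|\xi|/\|\xi\|_*$ and to the functions $(1-u)^{-2}$, $\chi(u)u^j$ for $0\le j\le m-2$, and $\chi(u)/(1/z-u)$.

On the resulting finite set, consider the positive measures $\pi$ with

$$\int(1-u)^{-2}d\pi=1,\qquad\int\chi u^j\,d\pi=0\quad(0\le j\le m-2).$$

They form a polytope defined by $m$ equations. The convex function $|G_{\chi\pi}(1/z)|$ is maximal at a vertex, and a vertex has at most $m$ atoms. By the Vandermonde determinant it has exactly $m$ atoms $u_1>\dots>u_m$, and $\chi\pi$ is a multiple of $\sum_i\delta_{u_i}/\omega'(u_i)$, where $\omega(w)=\prod_i(w-u_i)$.

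It follows that the signs $\chi(u_i)$ alternate, and that $G_{\chi\pi}=\pm1/\Omega$ for a positive multiple $\Omega$ of $\omega$. Define, using the principal logarithm of each factor,

$$\Psi(\lambda)=\frac1\tau\log\frac{\Omega(1+h^2\lambda)}L,\qquad\lambda\in\mathbb C\setminus(-\infty,0].$$

Since $|1-u_iz|\ge1-u_iz_0$, we have $|\Omega(1/z)|\ge(z_0/|z|)^m\Omega(w_0)$. Here $m\log(|z|/z_0)=O(mh^4)=o(\tau)$. By (12),

$$|G_\xi(1/z)|\le\frac{CL}{|\Omega(1/z)|}\le e^{-\tau\Psi(y)+o(\tau)}. \tag{21}$$

*Step 2: sign changes force weights.* Consider the nodes larger than $1/2$. If $\chi(u_i)=-1$ and $u_{i+1}>1/2$, then

$$d_X(u_{i+1})>d_Y(u_{i+1})\ge d_Y(u_i)>d_X(u_i).$$

The integer-valued function $d_X$ thus gains at least one unit between these two nodes. It gains at least two if $d_Y$ is also integer-valued. In both cases the gain is at least $4\theta$. Put $\nu(u)=\#\{i:u_i\ge u\}$. Since the signs alternate, $d_X(u)\ge2\theta\nu(u)-2$ for $u>1/2$. Hence

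$$\frac u2\,d_X(u)\ge\theta\nu(u)-1-m(1-u),\qquad0<u<1, \tag{22}$$

the right side being negative for $u\le1/2$.

Fix $\varepsilon\in(0,1)$, and put $\rho(u)=(1+\varepsilon h^2-u)^{-1}-(w_0-u)^{-1}>0$. Direct integration gives

$$\int_0^1\nu\rho\,du=\tau\{\Psi(y)-\Psi(\varepsilon)\}+O(mh^2),$$

$$\int_0^1\rho\,du\le\log\frac y\varepsilon,\qquad\int_0^1(1-u)\rho\,du=O\left(h^2\log\frac1h\right).$$

The integral in (17) is at least $\int\rho\,d\sigma_X$. Note that $mh^2\log(1/h)=o(\tau)$ and $(1-z_0)\int_0^1\nu\rho\,du=O(mh^2)$. From (17), (18) and (22) we obtain

$$J+K_X(z_0)-z_0x\le\tau\left[y-\theta\{\Psi(y)-\Psi(\varepsilon)\}+o(1)\right]. \tag{23}$$

*Step 3: an extremal inequality.* We claim that

$$\liminf\,\{(1+\theta)\Psi(y)-\theta\Psi(\varepsilon)\}\ge2\sqrt{y(y-\varepsilon)}. \tag{24}$$

Inequality (13) applies to $\chi\pi$, whose norm $\|\cdot\|_*$ is one. At $w=1+h^2\lambda$ we have $m\log|1/\zeta|\sim2\tau\,\Re\sqrt\lambda$ and $L|w-1|=\tau|\lambda|$. So, for each fixed $\lambda\notin(-\infty,0]$,

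$$\liminf\,\Re\Psi(\lambda)\ge2\,\Re\sqrt\lambda. \tag{25}$$

Moreover, $\Psi'(\lambda)=\tau^{-1}\sum_i\{\lambda+(1-u_i)/h^2\}^{-1}$. Thus $\Psi$ is increasing and concave on $(0,\infty)$, and $|\Psi'(\lambda)|/\Psi'(y)$ is bounded on compact subsets of the slit plane, uniformly in the nodes.

The expression in (24) is at least $\Psi(y)$, so we need only consider subsequences on which $\Psi(y)$ is bounded. On such a subsequence $\Psi'(y)\le\{\Psi(y)-\Psi(1)\}/(y-1)$ is bounded, by (25). Montel's theorem then gives a locally uniform limit $\Psi_*$ along a further subsequence.

In the upper half-plane $\Im\Psi_*\ge0$, and $\Re\Psi_*\ge0$ by (25). Hence $H=\Psi_*^2$ has non-negative imaginary part there. It is also analytic and real on $(0,\infty)$. Nevanlinna's representation [21, Ch. 3] gives

$$H'(\lambda)=\alpha+\int_{(-\infty,0]}\frac{\Pi(dt)}{(\lambda-t)^2}$$

for some $\alpha\ge0$ and some positive measure $\Pi$. So $H$ is concave on $(0,\infty)$. By (25), $H(\lambda)\ge4\lambda$ for all $\lambda>0$, and concavity then forces $H'\ge4$. Therefore

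$$\Psi_*(y)^2\ge\Psi_*(\varepsilon)^2+4(y-\varepsilon).$$

Since $\theta^2+y=(1+\theta)^2$, the Cauchy–Schwarz inequality gives (24).

Combining (21), (23) and (24), and letting $\varepsilon\downarrow0$, proves (20). ■

### 3.2. *Lower bounds*

For $N\ge2$, let $e_1,\ldots,e_{N-1}$ be independent standard exponential variables, independent of $Z_1$. Define two members of $\mathcal Q_0$ by

$$X_+=\sum_{\substack{0<k<N\\k\text{ odd}}}e_k\cos^2\frac{\pi k}{2N},\qquad X_-=\frac{Z_1^2}2+\sum_{\substack{0<k<N\\k\text{ even}}}e_k\cos^2\frac{\pi k}{2N}.$$

With $v$ and $\zeta$ as in (14), comparison of the zeros of the denominators and of the values at $z=0$ shows that

$$\mathbf Ee^{zX_\pm}=\frac{2^N}{(1+v)^N\pm(1-v)^N}=\frac{2^N(1+v)^{-N}}{1\pm\zeta^N}. \tag{26}$$

Since $\zeta=O(z)$, the first $N-1$ moments of $X_+$ and $X_-$ agree. Let $S_\pm^\gamma$ be the tail function of $X_\pm+\sqrt\gamma Z$, with $Z$ independent of $X_\pm$. The normal term will be needed in Section 4.

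LEMMA 3.3 *Let $N/L\to0$, $N^2/L\to\infty$ and $0\le\gamma=o(L)$. At the point $x$ where $S_+^\gamma(x)=\frac32e^{-L}$,*

$$\frac{S_-^\gamma(x)}{S_+^\gamma(x)}-1=\exp\left\{-(2+o(1))\frac{N^2}L\right\}. \tag{27}$$

*Proof of Lemma 3.3* First let $x\asymp L$ be arbitrary, and put $U_\pm(x)=2^{-N}e^xS_\pm^0(x)$. Since $1-|\zeta|^2=4\Re v/|1+v|^2$, the functions (26) are bounded on each half-plane $\Re v\ge v_*>0$. In (8) we may therefore move the contour to the parabola $z=1-v^2$, $v=v_*+it$, for any $v_*\in(0,1/2)$. With

$$\Phi_j(v)=xv^2-N\log(1+v)+jN\log\zeta,\qquad j=0,1,$$

this gives

$$U_+(x)=\frac1\pi\int_{\mathbb R}\frac{e^{\Phi_0(v)}\,v\,dt}{(1-v^2)(1+\zeta^N)},\qquad (U_--U_+)(x)=\frac2\pi\int_{\mathbb R}\frac{e^{\Phi_1(v)}\,v\,dt}{(1-v^2)(1-\zeta^{2N})}.$$

We have $\Phi_j'(0)=-(2j+1)N$, and $\Phi_j''=2x+O(N)$ uniformly on $0\le\Re v\le1/2$. So $\Phi_j$ has a real critical point $v_j$ with

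$$v_j\sim\frac{(2j+1)N}{2x},\qquad\Phi_j(v_j)\sim-\frac{(2j+1)^2N^2}{4x}.$$

Moreover, $\Phi_j(v_j+it)=\Phi_j(v_j)-xt^2(1+o(1))$ uniformly in $t$.

Take $v_*=v_j$ and substitute $t=r/\sqrt x$. Both $Nv_j$ and $v_j\sqrt x$ tend to infinity. Hence, for fixed $r$, the denominators and the ratio $v/v_j$ tend to one. The denominators are also bounded away from zero, because $1-|\zeta|^N\ge c|1+v|^{-2}$ and $|1-v|\ge|1+v|/3$. By dominated convergence the two integrals are asymptotic to $v_je^{\Phi_j(v_j)}\sqrt{\pi/x}$. Thus

$$U_+(x)=\frac N{x^{3/2}}\,e^{-(1/4+o(1))N^2/x},\qquad(U_--U_+)(x)=\frac N{x^{3/2}}\,e^{-(9/4+o(1))N^2/x}. \tag{28}$$

Next, tilting the normal variable gives

$$S_\pm^\gamma(x)=2^Ne^{\gamma/2-x}\,\mathbf EU_\pm(x-\gamma-\sqrt\gamma Z).$$

On $\{|Z|\le4\sqrt L\}$ the argument of $U_\pm$ is $x(1+o(1))$. For all real $t$ we have $U_\pm(t)\le C\sqrt{1+|t|}$. This is trivial for $t\le2$, and for $t>2$ it follows from Chernoff's inequality at $z=1-1/t$. So the complementary event contributes $O(e^{-L})$, whereas both quantities in (28) are $e^{-o(L)}$. The expectations therefore satisfy (28) as well.

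In particular $\log S_+^\gamma(x)=-x+o(L)$. The point specified in the lemma thus satisfies $x\sim L$, and (27) follows by division. ■

*Proof of Theorem 3.1* Part (i) and the upper bounds in (ii) follow from Lemma 3.2. Sufficiency in (iii) follows from (i), applied with $\min(m,\lfloor L/2\rfloor)$ moments.

For the lower bounds, apply Lemma 3.3 with $\gamma=0$ and $N>m$. Eventually both tail probabilities lie in $[p,2p]$. A rule based on $m$ moments returns the same value for $X_+$ and $X_-$. Its two losses in (6) add up to at least half the quantity (27). Hence

$$r_m(p,\mathcal Q)\ge r_m(p,\mathcal Q_0)\ge\exp\{-(2+o(1))N^2/L\}. \tag{29}$$

Taking $N=m+1$ completes (ii).

Finally, suppose that $m^2/L$ is bounded and $r_m(p,\mathcal C)\to0$ along a subsequence. Let $N^2/L\to\infty$ so slowly that $N/L\to0$ and $e^{3N^2/L}r_m(p,\mathcal C)\to0$. This contradicts (29). ■

## 4. Empirical moments: minimax rate

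For $L\ge\log n$, define

$$m_n=\frac{\log n}{\log(eL/\log n)}.$$

The next theorem shows that $m_n$ plays the role of the number of exact moments that a sample provides at level $e^{-L}$.

THEOREM 4.1 (i) *For either class $\mathcal C$, every $X\in\mathcal C$ and every $x$ with $S_X(x)\le1/n$,*

$$\mathbf E\min\{1,\mathcal E(\hat Y_n)\}\le C\exp(-cm_n^2/L).$$

(ii) *If $L/\log n\to\infty$ and $m_n^2/L\to\infty$, then*

$$R_n(p,\mathcal Q_0)=\exp\left\{-(2+o(1))\frac{(\log n)^2}{L\log^2(eL/\log n)}\right\}. \tag{30}$$

*In this regime, with $\mathcal C=\mathcal Q_0$, the right side of (30) bounds $\mathbf E\min\{1,\mathcal E(\hat Y_n)\}$ uniformly over $X\in\mathcal Q_0$.*

(iii) *Let $n\to\infty$ and $p\le1/n$. For either class $\mathcal C$, we have $R_n(p,\mathcal C)\to0$ if and only if*

$$\log\frac1p=o\left\{\left(\frac{\log n}{\log\log n}\right)^2\right\}. \tag{31}$$

We need one lemma for each direction.

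LEMMA 4.1 *There is an absolute constant $C_1\ge e$ with the following property. Let $C\sqrt L\le m\le\log n\le L$ and*

$$(C_1L/m)^m\le n. \tag{32}$$

*Let $X,Y\in\mathcal Q$ satisfy $D_n(X),D_n(Y)\le2e^mn^{-1/2}$. Then (11) holds for every $s\in(0,1/a_X)$ with $I_X(s)\le L$.*

*Proof of Lemma 4.1* Let $\hat\kappa_j$ be the cumulants of the empirical distribution. We first show that if $W\in\{X,Y\}$, $0<t<1/a_W$ and $I_W(t)\le L$, then

$$t^j|\hat\kappa_j-\kappa_j(W)|/j!\le\tfrac12\,4^{-m}e^{-Bm},\qquad1\le j\le m. \tag{33}$$

Shift and rescale $W$ and the sample so that $\mu_W=0$ and $t=1$. Then $\sigma_W$ is carried by $[0,1]$ and has mass at most $L$. Put $\varrho=\frac14\sqrt{m/L}$. For $|z|\le2\varrho$ we have $|K_W(z)|\le2L|z|^2\le m/2$. Cauchy's estimate gives

$$\mathbf EW^{2j}\le(2j)!\,(2\varrho)^{-2j}e^{m/2}\le(j!)^2\varrho^{-2j}e^{m/2}.$$

By (5), the polynomial

$$A(z)=\sum_{j=1}^m\left(\frac1n\sum_iX_i^j-\mathbf EW^j\right)\frac{z^j}{j!}$$

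therefore satisfies $|Ae^{-K_W}|\le C^mn^{-1/2}$ on $|z|\le\varrho$. By (32), this is at most $1/2$ when $C_1$ is large. Up to order $m$, the Taylor coefficients of $\log(1+Ae^{-K_W})$ are $\{\hat\kappa_j-\kappa_j(W)\}/j!$. Cauchy's estimate bounds them by $(CL/m)^{m/2}n^{-1/2}$. This proves (33) for large $C_1$.

Now let $t$ solve $I_Y(t)=L$. We claim that $t>s/4$. Suppose not, and rescale so that $t=1$. Then $\sigma_X$ is carried by $[0,1/4]$ and has mass at most $L/16$. Also, (33) applies to both laws. With $j=m$, it gives, by (3),

$$\frac{a_Y^m}{2m}\le\int u^{m-2}d\sigma_Y\le4^{-m}(L+1).$$

Since $L\le m^2$ and $m$ is large, $a_Y\le1/2$. With $j=2$, (33) then gives $I_Y(1)\le4(L/16+1)<L$, a contradiction.

Thus (33) applies to both $X$ and $Y$ at $s/4$, and (11) follows. ■

LEMMA 4.2 *Let $\gamma\ge N\ge2$, let $\mu$ be the common mean of $X_\pm$, and let $g_\pm$ be the density of $X_\pm-\mu+\sqrt\gamma Z$. Then*

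$$\int(\sqrt{g_+}-\sqrt{g_-})^2\le(CN/\gamma)^N.$$

*Proof of Lemma 4.2* Put $M_\pm(z)=\mathbf Ee^{z(X_\pm-\mu)}$. The weights are at most one and the variances are at most $N$, so $|M_\pm|\le C^N$ on the strip $|\Re z|\le1/2$. The difference $M_+-M_-$ vanishes to order $N$ at zero. By Schwarz's lemma for $|z|\le1/2$, and trivially elsewhere, $|M_+-M_-|\le(C|z|)^N$ on the strip.

Let $\varphi$ be the $N(0,\gamma)$ density. For $|t|\le\gamma/2$, inversion along the line $\Re z=t/\gamma$ gives

$$g_\pm(t)=\varphi(t)\,\mathbf EM_\pm\left(\frac t\gamma+\frac{iZ}{\sqrt\gamma}\right).$$

Jensen's inequality gives $g_+\ge\varphi\exp\{-\operatorname{Var}X_+/(2\gamma)\}\ge c\varphi$. Hence

$$\int_{|t|\le\gamma/2}\frac{(g_+-g_-)^2}{g_+}\,dt\le\left(\frac C\gamma\right)^N\mathbf E(Z_1^2+Z_2^2)^N\le\left(\frac{CN}\gamma\right)^N.$$

By Chernoff's inequality at $z=\pm1/2$, the mass of $g_++g_-$ outside this interval is at most $C^Ne^{-\gamma/8}\le(CN/\gamma)^N$. ■

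*Proof of Theorem 4.1* Write $\ell=L/\log n\ge1$.

*Upper bounds.* By (5), $\mathbf ED_n(X)^2\le n^{-1}\sum_{j\ge1}4^{-j}\le n^{-1}$. So, outside an event of probability at most $e^{-2m}$, both $D_n(X)$ and $D_n(\hat Y_n)$ are at most $2e^mn^{-1/2}$. If $m$ satisfies the conditions of Lemma 4.1, then Lemma 3.2 applies to $Y=\hat Y_n$ off that event. The exceptional probability is at most $e^{-2m^2/L}$.

The function $m\log(C_1L/m)$ is increasing for $m\le L$. At $m=\alpha m_n$, with $0<\alpha<1$, it equals

$$\alpha\log n\cdot\frac{\log\{C_1\ell\log(e\ell)/\alpha\}}{\log(e\ell)}.$$

Thus $m=\lfloor\alpha m_n\rfloor$ satisfies (32) for all $\ell\ge1$ if $\alpha$ is a small absolute constant. This proves (i) when $m_n^2/L$ is large; otherwise (i) is trivial. If $\ell\to\infty$, every fixed $\alpha<1$ is eventually admissible. Lemma 3.2(ii) then gives the upper bound in (ii).

*Lower bounds.* Suppose that $N$ and $\gamma$ satisfy the conditions of Lemmas 3.3 and 4.2, and that

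$$n(CN/\gamma)^N\longrightarrow0. \tag{34}$$

Squared Hellinger distance is subadditive over products. So the total variation distance between samples of size $n$ from $X_++\sqrt\gamma Z$ and from $X_-+\sqrt\gamma Z$ tends to zero.

To obtain laws in $\mathcal Q_0$, replace $\sqrt\gamma Z$ by $\sqrt{\gamma/(2k)}\,\chi_k^2$, and shift $x$ by the mean of this variable. After centring, it converges to $\sqrt\gamma Z$ in total variation as $k\to\infty$. Taking $k$ large enough for each $n$ preserves (27) and the closeness of the two samples. It also keeps both tail probabilities in $[p,2p]$.

The two losses of any estimate add up to at least half the quantity (27). Integrating against the minimum of the two sample densities gives

$$R_n(p,\mathcal Q)\ge R_n(p,\mathcal Q_0)\ge\exp\{-(2+o(1))N^2/L\}. \tag{35}$$

For (ii), fix $\alpha>1$ and take $N=\lceil\alpha m_n\rceil$ and $\gamma=L/\log\ell$. Then $\gamma/N\sim\ell/\alpha$ and $N\log\{\gamma/(CN)\}\sim\alpha\log n$. So (34) holds, and letting $\alpha\downarrow1$ proves (30).

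*The threshold.* The ratio $m_n^2/L$ is decreasing in $L$. At $L=t(\log n/\log\log n)^2$, with $t>0$ fixed, it tends to $1/t$. So (31) is equivalent to $m_n^2/L\to\infty$, and sufficiency follows from (i).

Conversely, suppose that $m_n^2/L$ is bounded and $R_n(p,\mathcal C)\to0$ along a subsequence. Then $\log n=O(\sqrt L\log L)$. Take $\gamma=L/\log L$. Let $N^2/L\to\infty$ so slowly that $N\le L^{2/3}$ and $e^{3N^2/L}R_n(p,\mathcal C)\to0$. Then $N\log\{\gamma/(CN)\}\ge cN\log L$, which is of larger order than $\log n$. Hence (34) holds, and (35) gives a contradiction. ■

## 5. Comparison with other moment methods

Both comparisons below use the standard exponential law. It belongs to $\mathcal Q_0$, and for it $x=L$.

First consider recovery from moments with no assumption on the law. The $k$-point Gauss–Laguerre rule has the same first $2k-1$ moments as the exponential law and is supported in $[0,4k]$. So $m$ moments cannot even show that the tail at level $p$ is non-zero unless $m$ is at least of order $\log(1/p)$. By Theorem 3.1, the chi-squared structure reduces the threshold to $\sqrt{\log(1/p)}$.

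Next consider the hybrid estimator of [1],

$$\hat f_\alpha(x)=\frac1n\sum_{i=1}^n\frac{(\alpha/x)^\alpha X_i^{\alpha-1}e^{-\alpha X_i/x}}{\Gamma(\alpha)}.$$

For exponential data its mean is $(1+x/\alpha)^{-\alpha}$. As $x\to\infty$, its relative bias therefore vanishes only if $\sqrt\alpha/x\to\infty$. The second moment of one summand is

$$\frac{\alpha\,\Gamma(2\alpha-1)}{2^{2\alpha-1}\Gamma(\alpha)^2\,x}\left(1+\frac x{2\alpha}\right)^{1-2\alpha}\ge c\,\frac{\sqrt\alpha}x\,e^{-x}.$$

So its relative mean squared error can tend to zero only if $np\to\infty$, that is, inside the range of the data. The estimator $\hat Y_n$ uses only empirical moments and the chi-squared model, and it is consistent in relative error throughout the range (31) below $1/n$.

Our results concern positive weights and the upper tail. For non-central sums we have found the thresholds, but not the exact constant in the exponent. Formula (4) is explicit, whereas we make no claim about the cost of minimizing (5).

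## References

[1] R.M. Mnatsakanov and F.H. Ruymgaart, *Moment density estimation for positive random variables*, Statistics 46 (2012), pp. 215–230.

[2] F.E. Satterthwaite, *An approximate distribution of estimates of variance components*, Biometrics Bull. 2 (1946), pp. 110–114.

[3] M.J. Buckley and G.K. Eagleson, *An approximation to the distribution of quadratic forms in normal random variables*, Austral. J. Statist. 30A (1988), pp. 150–159.

[4] H. Liu, Y. Tang, and H.H. Zhang, *A new chi-square approximation to the distribution of non-negative definite quadratic forms in non-central normal variables*, Comput. Stat. Data Anal. 53 (2009), pp. 853–856.

[5] B.G. Lindsay, R.S. Pilla, and P. Basak, *Moment-based approximations of distributions using mixtures: Theory and applications*, Ann. Inst. Statist. Math. 52 (2000), pp. 215–230.

[6] D.A. Bodenham and N.M. Adams, *A comparison of efficient approximations for a weighted sum of chi-squared random variables*, Stat. Comput. 26 (2016), pp. 917–928.

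[7] H. Zhang, J. Shen, and Z. Wu, *An efficient and accurate approximation to the distributions of quadratic forms of Gaussian variables*, arXiv:2005.00905 (2020).

[8] B.G. Lindsay and P. Basak, *Moments determine the tail of a distribution (but not much else)*, Amer. Statist. 54 (2000), pp. 248–251.

[9] I. Nourdin and G. Poly, *Convergence in law in the second Wiener/Wigner chaos*, Electron. Commun. Probab. 17 (2012), no. 36; corrected version, arXiv:1205.2684.

[10] B. Arras, E. Azmoodeh, G. Poly, and Y. Swan, *A bound on the 2-Wasserstein distance between linear combinations of independent random variables*, arXiv:1704.01376 (2017).

[11] D. Kuonen, *Saddlepoint approximations for distributions of quadratic forms in normal variables*, Biometrika 86 (1999), pp. 929–935.

[12] T.M. Pham Ngoc, *A statistical minimax approach to the Hausdorff moment problem*, Inverse Probl. 24 (2008), 045018.

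[13] S. Kaniel, *Estimates for some computational techniques in linear algebra*, Math. Comp. 20 (1966), pp. 369–378.

[14] D. Hackmann and A. Kuznetsov, *Approximating Lévy processes with completely monotone jumps*, Ann. Appl. Probab. 26 (2016), pp. 328–359.

[15] E. Furman, D. Hackmann, and A. Kuznetsov, *On log-normal convolutions: An analytical–numerical method with applications to economic capital determination*, Insurance Math. Econom. 90 (2020), pp. 120–134.

[16] S. Karlin and W.J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York, 1966.

[17] W. Kong and G. Valiant, *Spectrum estimation from samples*, Ann. Statist. 45 (2017), pp. 2218–2247.

[18] Y. Wu and P. Yang, *Optimal estimation of Gaussian mixtures via denoised method of moments*, Ann. Statist. 48 (2020), pp. 1981–2007.

[19] L. Bondesson, *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*, Lecture Notes in Statistics 76, Springer, New York, 1992.

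[20] H. Richter, *Parameterfreie Abschätzung und Realisierung von Erwartungswerten*, Bl. Dtsch. Ges. Versicherungsmath. 3 (1957), pp. 147–162.

[21] N.I. Akhiezer, *The Classical Moment Problem and Some Related Questions in Analysis*, Oliver and Boyd, Edinburgh, 1965.
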